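# WHEN DOES THE QUASIGRADIENT METHOD MEET A KINK?

Claude

*Autonomous unpublished manuscript*

The quasigradient method of Nurminskii [1] maximizes a weakly concave function by moving along an arbitrary quasigradient. There is a choice to make only at a *kink*, that is, a point of nondifferentiability. Kinks form a null set, so one expects a random initial point and random steps to remove the choice altogether. The known results of this kind use second derivatives, which the functions of [1] need not have.

We find the exact smoothness required for minima of finitely many functions with $\alpha$-Hölder gradients. Let the initial point have a density, and let the steps be independent and without atoms. Then the first $k$ iterates are guaranteed to miss the kinks almost surely, in every dimension, if and only if $\alpha^k(1+\alpha)\ge1$. For one step the threshold is $\alpha=(\sqrt5-1)/2$. The counterexamples below the threshold use spaces of large dimension and singular step distributions, whose Hausdorff dimension can be taken arbitrarily close to 1.

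We also treat the whole weakly concave class in three dimensions. There, independent steps with densities always suffice, whereas multiplying a fixed step sequence by one random factor does not.

**Definition 1** [1]. A continuous function $f:E_n\to E_1$ is *weakly concave* if each point $x$ has at least one *quasigradient*, a vector $g$ with
$$f(y)-f(x)\le(g,y-x)+r(x,y)\quad\text{for all }y,\tag{1}$$
where $r(x,y)/|x-y|\to0$ as $y\to x$, uniformly for $x$ in compact sets.

**Definition 2.** For $0<\alpha\le1$, the class $\mathcal F_\alpha$ consists of the functions $f=\min(f_1,\dots,f_l)$ in which each $f_i$ has a locally $\alpha$-Hölder gradient.

We write $\Sigma$ for the set of kinks of $f$ and $\dim$ for Hausdorff dimension. The letter $C$ denotes constants that may change from line to line. We use the following properties.

1. A minimum of finitely many $C^1$ functions is weakly concave [1]. Outside $\Sigma$ the only quasigradient is $\nabla f$.

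2. Applying (1) at an interior point of a segment shows that a weakly concave function is locally semiconcave with some modulus. Hence $\Sigma$ is countably $(n-1)$-rectifiable [2, Section 4.1], and $\dim\Sigma\le n-1$.

We study the recursion
$$x^{s+1}=x^s+\rho_s g(x^s),\qquad \rho_s>0,\tag{2}$$
where $g$ is a Borel field equal to $\nabla f$ outside $\Sigma$. Until a kink is met, every rule for choosing the quasigradient gives the same trajectory.

Bianchi, Hachem and Schechtman [3, Propositions 3 and 4] proved that, for almost every constant step, the iterates keep a density and so avoid $\Sigma$. They assume that $f$ is $C^2$ near almost every point. Related results cover definable functions [4] and piecewise smooth functions [5]. One-parameter families of step sequences are treated in [5, 6]. These arguments rest on the Jacobian of the map $x\mapsto x+\rho\nabla f(x)$, which is not available here.

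In Theorems 1, 2 and 4, the variables $x^0,\rho_0,\rho_1,\dots$ are independent and $x^0$ has a density.

**THEOREM 1.** *Let $k\ge1$ and $\alpha^k(1+\alpha)\ge1$. Let $f\in\mathcal F_\alpha$ be defined on $E_n$, with $n$ arbitrary, and let the laws of the steps have no atoms. Then almost surely none of $x^0,\dots,x^k$ is a kink.*

**THEOREM 2.** *Let $k\ge1$, $\alpha^k(1+\alpha)<1$ and $\tau,\varepsilon\in(0,1)$. There exist $n$, a function $f=\min(f_1,f_2)\in\mathcal F_\alpha$ on $E_n$, and a probability measure $\sigma$ on $[1,2]$ with the following properties. Every interval $I$ satisfies $\sigma(I)\le C|I|^\tau$. If $x^0$ is uniform on a certain unit cube and the steps have law $\sigma$, then $x^k$ is a kink with probability at least $1-\varepsilon$.*

**COROLLARY.** *Call a step $\rho$ exceptional if $x+\rho\nabla f(x)\in\Sigma$ for a set of $x$ of positive measure. If $\alpha\ge(\sqrt5-1)/2$, every $f\in\mathcal F_\alpha$ has at most countably many exceptional steps. For each smaller $\alpha$, the set of exceptional steps can have dimension arbitrarily close to 1 when $n$ is large.*

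Indeed, the set of exceptional steps is Borel. If it is uncountable, it carries a probability measure without atoms, and Theorem 1 with a Gaussian $x^0$ gives a contradiction. In Theorem 2 with $k=1$ it has positive $\sigma$-measure, hence dimension at least $\tau$.

**THEOREM 3.** *Let $\lambda>0$ and $\varepsilon\in(0,1)$. There is a minimum $f$ of two $C^1$ functions on $E_3$ with the following property. For every $c\in[1,2]$, if $\rho_0=c$, $\rho_1=\lambda c$ and $x^0$ is uniform on $[0,\frac14]^3$, then $x^2$ is a kink with probability at least $1-\varepsilon$.*

**THEOREM 4.** *Let $f$ be any weakly concave function on $E_n$, $n\le3$, and let the steps have densities. Then almost surely no iterate is a kink.*

The case $\lambda=1$ of Theorem 3 shows that the result of [3] does not extend to weakly concave functions. Theorem 4 is a short consequence of the work of Wang and Zahl [7] and Keleti and Máthé [8]. Theorems 1–3 do not use these papers.

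We begin with Theorem 1. The idea is to follow the kink set backwards and to measure how much flatness it loses at each step.

**Definition 3.** Let $\beta>1$. A bounded Borel set $\Gamma$ is *$\beta$-flat* if for each $z\in\Gamma$ there are $\nu\ne0$ and $C$ such that
$$|(\nu,z'-z)|\le C|z'-z|^\beta\quad\text{for all }z'\in\Gamma.$$

A flat set has no density points, so it is null.

**LEMMA 1.** *Let $v=\nabla\varphi$ be locally $\alpha$-Hölder, $U$ a closed ball, $\Gamma$ a $\beta$-flat set, and $t_1,\dots,t_{n+1}$ distinct positive numbers. Put*
$$B=\{x\in U:\ x+t_iv(x)\in\Gamma\ \text{ for all } i\}.$$
*If $\alpha\beta>1$, then $B$ is $\alpha\beta$-flat. If $\alpha\beta\ge1$, then $B$ is null.*

**Proof.** Fix $x\in B$, and let $\nu_i$ be the vector given by Definition 3 at $x+t_iv(x)$. There are numbers $c_i$ such that
$$\sum c_it_i\nu_i=0,\qquad \nu:=\sum c_i\nu_i\ne0.$$
Otherwise $t_i\nu_i\mapsto\nu_i$ would define a linear operator on the span of the $\nu_i$. It would have $n+1$ distinct eigenvalues $1/t_i$, which is impossible.

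For $x'\in B$ write $\Delta=x'-x$ and $\Delta v=v(x')-v(x)$. Then
$$|(\nu_i,\Delta+t_i\Delta v)|\le C|\Delta+t_i\Delta v|^\beta.\tag{3}$$
Taking the linear combination with coefficients $c_i$ eliminates $\Delta v$ on the left:
$$|(\nu,\Delta)|\le C\max_i|\Delta+t_i\Delta v|^\beta.\tag{4}$$
The right side is at most $C|\Delta|^{\alpha\beta}$. This settles the case $\alpha\beta>1$.

Now let $\alpha\beta=1$, so that $\alpha<1$, and suppose that $x$ is a density point of $B$. Here we use the fact that $v$ is a gradient. The functions
$$\varphi_r(u)=r^{-1-\alpha}\big[\varphi(x+ru)-\varphi(x)-r(v(x),u)\big]$$
vanish at $0$ together with their gradients, and these gradients are uniformly $\alpha$-Hölder on bounded sets. Along some sequence $r\to0$ they converge locally in $C^1$ to a function $\psi$.

For any $u$ we can choose points $x'\in B$ with $\Delta=ru+o(r)$. Then $\Delta v=r^\alpha\nabla\psi(u)+o(r^\alpha)$. The right side of (3) is $O(r)$, so division by $r^\alpha$ gives $(\nu_i,\nabla\psi(u))=0$ for all $i$ and $u$. Thus $\psi$ is invariant under translation by $\nu$, and $\nabla\psi(\nu)=\nabla\psi(0)=0$.

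Take $u=\nu$. Then $\Delta+t_i\Delta v=o(r^\alpha)$, so the right side of (4) is $o(r)$. The left side is $r|\nu|^2+o(r)$. This contradiction shows that $B$ has no density points. ∎

**Proof of Theorem 1.** If $x\notin\Sigma$, then $\nabla f(x)=\nabla f_i(x)$ for any $i$ with $f_i(x)=f(x)$. If all the active gradients at $x$ coincide, then $x\notin\Sigma$. Hence $\Sigma$ is covered by the sets $\{f_i=f_j,\ \nabla f_i\ne\nabla f_j\}$. Their intersections with balls are $(1+\alpha)$-flat. In particular, $x^0\notin\Sigma$ almost surely.

Put $\beta_s=\alpha^{k-s}(1+\alpha)$. Then $\beta_0\ge1$, and $1<\beta_s\le1+\alpha$ for $1\le s\le k$. We prove by induction that, for these $s$, the point $x^s$ lies in any given $\beta_s$-flat set with probability zero. Since $(1+\alpha)$-flat sets are $\beta_s$-flat, this implies that $x^s\notin\Sigma$ almost surely.

Suppose that $\mathbf P(x^s\in\Gamma)>0$ for a $\beta_s$-flat set $\Gamma$. Let $\mu$ and $\sigma$ be the laws of $x^{s-1}$ and $\rho_{s-1}$. Since $\mu(\Sigma)=0$, there are a ball $U$ and a field $v=\nabla f_i$ such that
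$$p(x)=\sigma\{t:\ x+tv(x)\in\Gamma\}$$
is positive on a subset of $U$ of positive $\mu$-measure. With $B$ as in Lemma 1, Fubini's theorem gives
$$0<\int_Up^{\,n+1}d\mu=\int\mu\big(B(t_1,\dots,t_{n+1})\big)\,d\sigma(t_1)\cdots d\sigma(t_{n+1}).$$
As $\sigma$ has no atoms, $\mu(B)>0$ for some distinct $t_i$. But $\alpha\beta_s=\beta_{s-1}$. For $s=1$, Lemma 1 says that $B$ is null, while $\mu$ has a density. For $s>1$, it says that $B$ is $\beta_{s-1}$-flat, contrary to the induction hypothesis. ∎

To prove Theorem 2 we show that the loss of the factor $\alpha$ at each step really occurs. We first construct the admissible steps. The construction is of the lattice type used for exceptional projections by Kaufman and Mattila [9].

**LEMMA 2.** *Let $q>1$ and $0<\tau<1$. There exist $\kappa>0$, a compact set $T\subset[1,2]$ with $\dim T>\tau$, integers $N_j\asymp2^{q^j}$, and 1-periodic functions $w_j:N_j^{-1}\mathbb Z\to[0,1]$ with the following property. For all large $j$ and all $\rho\in T$, the set*
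$$\{p+\rho w_j(p):\ p\in N_j^{-1}\mathbb Z\}\pmod 1$$
*is covered by $CN_j^{1-\kappa}$ intervals of length $1/N_j$.*

**Proof.** Choose $\kappa>0$ with $1-2\kappa q/(q-1)>\tau$; in particular $(1-2\kappa)q>1$. Put
$$B_j=\lceil2^{\kappa q^j}\rceil,\qquad L_j=\lceil2^{(1-2\kappa)q^j}\rceil,\qquad N_j=L_jB_j^2.$$
For $p=(iB_j+l)/N_j$ with integers $i$ and $0\le l<B_j$, let $w_j(p)=l/B_j$. Then
$$p+\rho w_j(p)=\frac{i}{L_jB_j}+\Big(\rho+\frac1{L_jB_j}\Big)\frac l{B_j}.$$
Let $T_j$ be the set of $\rho$ for which $\rho+1/(L_jB_j)$ is within $1/N_j$ of $L_j^{-1}\mathbb Z$. For $\rho\in T_j$, the displayed number is within $1/N_j$ of $(L_jB_j)^{-1}\mathbb Z$. So $2N_j/B_j\le CN_j^{1-\kappa}$ intervals suffice.

Put $T=[1,2]\cap\bigcap_{j\ge j_1}T_j$ with $j_1$ large. The set $T_j$ consists of intervals of length $2/N_j$ separated by gaps of length at least $e_j=1/(2L_j)$. Since $L_j/N_{j-1}\to\infty$, each interval of $T_{j-1}$ contains at least $m_j=\lfloor L_j/N_{j-1}\rfloor$ intervals of $T_j$. The standard bound for nested intervals [10, Example 4.6] gives
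$$\dim T\ge\liminf_{j\to\infty}\frac{\log(m_{j_1+1}\cdots m_{j-1})}{-\log(m_je_j)}=\frac{(1-2\kappa)q-1}{q-1}>\tau.\qquad∎$$

Suppose now that $\gamma>1$ and $\alpha\gamma<1$. Fix $a,b,q$ with
$$\alpha<a<b,\qquad q>1,\qquad bq\gamma\le1.\tag{5}$$
Note that $b<1$. Take $T$ from Lemma 2. By Frostman's lemma it carries a probability measure $\sigma$ with $\sigma(I)\le C|I|^\tau$.

The next lemma says that one gradient step can write a magnified copy of a vector $z$ into new coordinates. The copy can be read without knowing the step or the initial values of these coordinates. We realize a prescribed gradient by cutting off affine functions, as in [11, 12]. The use of random perturbations to obtain a Hölder inverse is in the spirit of [13].

**LEMMA 3.** *Let $\mu$ be a compactly supported probability measure on $E_m$, and let $\varepsilon>0$. There exist $D$, a compactly supported $\Phi\in C^{1,\alpha}(E_D\times E_m)$, and a Borel set $\Omega\subset[0,1]^D\times E_m\times T$ of measure at least $1-\varepsilon$ for $dy\otimes\mu\otimes\sigma$, with the following properties. We have $\nabla_z\Phi(y,z)=0$ whenever $(y,z,\rho)\in\Omega$. With $Y=y+\rho\nabla_y\Phi(y,z)$, any two points of $\Omega$ satisfy*
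$$|z-z'|\le C|Y-Y'|^\gamma.\tag{6}$$

**Proof.** Introduce the scales
$$H_j=2^{-q^j/(b-a)},\qquad r_j=H_j^b,\qquad \ell_j=N_jr_j\asymp H_j^a.$$
Thus $H_{j+1}=H_j^q$. Choose an integer $d$, and then an integer $h$, such that
$$d\kappa(b-a)\ge m+3,\qquad q^h\ge\max(d+m+2,\ b/a).\tag{7}$$
Let $D=hd$, and split $y$ into blocks $y^{(0)},\dots,y^{(h-1)}\in E_d$. Stage $j$ of the construction acts on the block $i=j\bmod h$. We use the stages $j\ge j_0$, where $j_0$ is large and is chosen last. Until the final paragraph of the proof, constants do not depend on $j$ or $j_0$. We apply $w_j$ to vectors coordinatewise.

At stage $j$, divide $E_D\times E_m$ into a grid of cubes $Q$ of side $H_j$. Keep those which meet $[0,1]^D\times\operatorname{supp}\mu$. Let $Q^\circ$ be the closed concentric cube of side $(1-j^{-2})H_j$. By averaging over translations of the grid, we may assume that the complement of $\bigcup Q^\circ$ has $dy\otimes\mu$-measure at most $(D+m)j^{-2}$. Let $\Omega_0$ be the set of points of $[0,1]^D\times\operatorname{supp}\mu$ which lie in some $Q^\circ$ at every stage. Its measure tends to 1 as $j_0\to\infty$.

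The projection of $Q$ to $E_m$ is a cube $I$, and there are at most $CH_j^{-m}$ such cubes. Attach to each pair $(j,I)$ a vector $\xi_{j,I}$, uniformly distributed in $[0,1]^d$, all these vectors being independent. Let $c_Q$ be the block $i$ of the centre of $Q$, and let $p_Q$ be a point of $(N_j^{-1}\mathbb Z)^d$ nearest to $c_Q/\ell_j$. Define
$$V_Q=\ell_j\big(w_j(p_Q)+\xi_{j,I}\big),\qquad \Phi_j=\sum_Q\chi_Q(y,z)\,(V_Q,\ y^{(i)}-c_Q).$$
Here $\chi_Q$ is smooth, is supported inside $Q$, equals 1 near $Q^\circ$, and has derivatives of order $l\le2$ bounded by $C(j^2/H_j)^l$. Then
$$|\Phi_j|\le C\ell_jH_j,\qquad|\nabla\Phi_j|\le Cj^2\ell_j,\qquad|\nabla^2\Phi_j|\le Cj^4\ell_j/H_j.$$
By interpolation, $\|\Phi_j\|_{C^{1,\alpha}}\le Cj^4H_j^{a-\alpha}$. So $\Phi=\sum_j\Phi_j$ converges in $C^{1,\alpha}$. On $\Omega_0$ we have $\nabla_z\Phi=0$, and block $i$ of $\nabla_y\Phi$ is the sum of the vectors $V_Q$ over the stages acting on that block.

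Fix $j$ and put $i=j\bmod h$. Consider a point of $\Omega_0\times T$ whose cube at stage $j$ is $Q$. We have $y^{(i)}=\ell_jp_Q+O(r_j)$. The later stages acting on block $i$ contribute $O(\ell_{j+h})$, which is $O(r_j)$ by (7). If $V$ is the sum of the contributions of the earlier stages, then
$$\frac{Y^{(i)}}{\ell_j}=p_Q+\rho w_j(p_Q)+\rho\xi_{j,I}+\frac{\rho V}{\ell_j}+O\Big(\frac1{N_j}\Big).\tag{8}$$

We count the values of $V$ for a fixed choice of the vectors $\xi$. At stage $l$, the vector $V_Q$ takes at most $CN_l^dH_l^{-m}\le H_l^{-(d+m+1)}$ values, provided $j_0$ is large. Only the stages $l=j-h,\ j-2h,\dots$ enter $V$. By (7), the number of values of $V$ is therefore at most
$$H_j^{-(d+m+1)/(q^h-1)}\le H_j^{-1}.$$

Let $Z_I$ be the set of values of $Y^{(i)}/\ell_j$ in the torus $E_d/\mathbb Z^d$, over all points of $\Omega_0\times T$ with $z\in I$. Choose an $r_j$-net in $T$ with at most $CH_j^{-1}$ points. Since $V$ is bounded, replacing $\rho$ by the nearest point of the net changes (8) by $O(1/N_j)$. For fixed $I$, $V$ and a fixed point of the net, Lemma 2 covers the resulting values by $CN_j^{d-d\kappa}$ cubes of side $1/N_j$. Hence, for every choice of the vectors $\xi$, the $1/N_j$-neighbourhood of $\bigcup_IZ_I$ has volume at most
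$$CH_j^{-m}\cdot H_j^{-1}\cdot H_j^{-1}\cdot N_j^{-d\kappa}\le CH_j.\tag{9}$$

Call a point of $\Omega_0\times T$ with $z\in I$ *$j$-bad* if $Y^{(i)}/\ell_j$ is at distance less than $1/N_j$ from $\bigcup_{I'\ne I}Z_{I'}$. This condition is relatively open in the point and the vectors $\xi$ jointly, and so is measurable.

Fix the point and all the vectors $\xi$ except $\xi_{j,I}$. The sets $Z_{I'}$ with $I'\ne I$ are then fixed, while $Y^{(i)}/\ell_j$ equals a constant plus $\rho\xi_{j,I}$. Its density on the torus is at most $2^d$. By (9), the point is $j$-bad with probability at most $CH_j$. Consequently, for some choice of the vectors $\xi$, the points that are bad for at least one $j$ have measure at most $C\sum_{j\ge j_0}H_j$. Remove them from $\Omega_0\times T$ to obtain $\Omega$. For large $j_0$ its measure is at least $1-\varepsilon$.

If two points of $\Omega$ satisfy $|Y-Y'|<r_j$, they have the same cube $I$ at stage $j$, so $|z-z'|\le\sqrt m\,H_j$. In particular, $Y=Y'$ implies $z=z'$. If $r_{j+1}\le|Y-Y'|<r_j$, then (5) gives
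$$|z-z'|\le\sqrt m\,r_{j+1}^{1/(bq)}\le\sqrt m\,|Y-Y'|^\gamma.$$
If $|Y-Y'|\ge r_{j_0}$, then (6) holds because $\operatorname{supp}\mu$ is bounded. ∎

**Proof of Theorem 2.** Put $\gamma=(1+\alpha)^{1/k}$. The hypothesis says that $\alpha\gamma<1$, so we may take $\sigma$ as above. Let $\rho_0,\dots,\rho_{k-1}$ be independent with law $\sigma$, and let $Y_0=y_0$ be uniform on $[0,1]$.

Suppose that the bounded random vector $Y_s$ has been defined. Apply Lemma 3 to its law, with $\varepsilon/k$ in place of $\varepsilon$, to obtain $D_{s+1}$, $\Phi_{s+1}$ and $\Omega_{s+1}$. Take a new independent vector $y_{s+1}$, uniform on $[0,1]^{D_{s+1}}$, and set
$$Y_{s+1}=y_{s+1}+\rho_s\nabla_y\Phi_{s+1}(y_{s+1},Y_s).$$
Let $\mathcal G$ be the event that $(y_{s+1},Y_s,\rho_s)\in\Omega_{s+1}$ for all $s<k$. Its probability is at least $1-\varepsilon$. Applying (6) $k$ times, we find that any two outcomes in $\mathcal G$ satisfy
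$$|Y_0-Y_0'|\le C|Y_k-Y_k'|^{1+\alpha}.$$
Thus on $\mathcal G$ the number $Y_0$ is a function of $Y_k$. Together with the zero gradient, this function satisfies Whitney's conditions of order $1+\alpha$, also on the closure of its domain. By the extension theorem [14, Chapter VI], there is $u\in C^{1,\alpha}(E_{D_k})$ with $Y_0=u(Y_k)$ on $\mathcal G$.

We add a coordinate $t$ which counts the steps, and write $x=(t,y_0,\dots,y_k)$. Let $J_s=[4^s,3\cdot4^s]$. Choose smooth functions $\theta_0,\dots,\theta_k$ with disjoint compact supports, with $\theta_s=1$ near $J_s$. Define
$$f_1(x)=\sum_{s=0}^{k-1}\theta_s(t)\big[4^{s+1}t+\Phi_{s+1}(y_{s+1},y_s)\big],$$
$$f_2(x)=f_1(x)+\theta_k(t)\big(y_0-u(y_k)\big)+1-\theta_k(t).$$
Then $f=\min(f_1,f_2)$ belongs to $\mathcal F_\alpha$, and $f=f_1$ when $t$ is near $J_s$ with $s<k$.

Let the initial value of $t$ be uniform on $[1,2]$ and independent of everything else. On $\mathcal G$, induction gives
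$$x^s=(t^s,Y_0,\dots,Y_s,y_{s+1},\dots,y_k),\qquad t^s\in J_s.$$
Indeed, the next step adds $4^{s+1}\rho_s$ to $t^s$, which moves it into $J_{s+1}$. It replaces $y_{s+1}$ by $Y_{s+1}$. It leaves $Y_s$ unchanged, because $\nabla_z\Phi_{s+1}=0$ there.

At $x^k$ we have $f_1=f_2$, while $\partial(f_2-f_1)/\partial y_0=1$. So $x^k$ is a kink. ∎

We turn to Theorem 3. Here the first step records the factor $c$ in the position of the point, and the second step uses this information. We need two published results.

The first is the strengthening by Ambrosio, Kirchheim and Pratelli [15] of an example of Larman [16]. There are a Borel set $X$ of full measure in $[-1,1]^3$ and *pairwise disjoint* open segments $l_x\ni x$, $x\in X$. Each segment joins the planes $x_3=-2$ and $x_3=2$, and its endpoints are Borel functions of $x$.

The second is Alberti's theorem [11]. A Borel vector field on a bounded open set coincides with the gradient of a $C^1$ function outside a set of arbitrarily small measure. We also need a variant of it in which the exceptional set depends on one coordinate only. The proof follows Alberti's iteration.

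**LEMMA 4.** *Let $W$ be continuous and compactly supported on $E_3$, and let $\eta>0$. There exist $\Psi\in C^1(E_3)$ and a set $Z\subset[0,2]$ of measure at most $\eta$ such that $\partial_3\Psi(x)=W(x)$ whenever $x_3\in[0,2]\setminus Z$.*

**Proof.** We may assume that $|W|\le1$. Put $R_0=W$, and suppose that $R_j$ is continuous and compactly supported, with $|R_j|\le4^{-j}$. Choose a smooth compactly supported $W_j$ with $|R_j-W_j|\le4^{-j-2}$.

Next choose a smooth periodic function $\phi_j$ with $|\phi_j'|\le C_\eta2^j$, such that $\phi_j'=1$ on $[0,2]$ outside a set $Z_j$ of measure at most $\eta2^{-j-1}$. By taking the period small we can ensure that $|\phi_j|\le1$ and $|\phi_j(x_3)|\,|\nabla W_j(x)|\le4^{-j-2}$. Set
$$\Psi_j=\phi_j(x_3)W_j,\qquad R_{j+1}=R_j-W_j-\phi_j(x_3)\,\partial_3W_j.$$
Then $|R_{j+1}|\le4^{-j-1}$ and $\|\Psi_j\|_{C^1}\le C_\eta2^{-j}$. Also $\partial_3\Psi_j=R_j-R_{j+1}$ when $x_3\in[0,2]\setminus Z_j$. Take $\Psi=\sum\Psi_j$ and $Z=\bigcup Z_j$. ∎

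**Proof of Theorem 3.** Let $P=[0,\frac14]^3$. For $x\in X\cap P$, let $v(x)$ be the vector parallel to $l_x$ with third coordinate $\frac12$. By Alberti's theorem and a cutoff, there are $F\in C^1(E_3)$ and a compact set $K\subset X\cap P$ such that $\nabla F=v$ on $K$ and $|P\setminus K|\le\frac\varepsilon2|P|$.

For $x\in K$ and $c\in[1,2]$, the point $z=x+cv(x)$ has $z_3\in[\frac12,\frac54]$ and lies on $l_x$. Since the segments are disjoint, the continuous map $(x,c)\mapsto z$ is injective on $K\times[1,2]$. Hence $c=c(z)$ is continuous on its compact image. Extend
$$W(z)=\frac{3-z_3}{\lambda\,c(z)}$$
to a continuous compactly supported function, and apply Lemma 4 with $\eta=\varepsilon/8$.

Let $\theta_0,\theta_1$ be smooth functions with disjoint supports, equal to 1 near $[0,\frac14]$ and near $[\frac12,\frac54]$ respectively. Put
$$f_1=\theta_0(x_3)F+\theta_1(x_3)\Psi,\qquad f_2=f_1+3-x_3,\qquad f=\min(f_1,f_2).$$
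Then $f=f_1$ for $x_3<3$, and $\Sigma$ is the plane $x_3=3$.

Fix any $c\in[1,2]$. With probability at least $1-\varepsilon/2-4|Z|\ge1-\varepsilon$, we have $x^0\in K$ and $x^0_3+c/2\notin Z$. In that case $x^1=x^0+cv(x^0)$, and the third coordinate of $x^2$ is $x_3^1+\lambda cW(x^1)=3$. ∎

It remains to prove Theorem 4. We use the following two results.

(A) [7, Theorem 1.2]. For each $\varepsilon>0$ there is $K$ such that the following holds for small $\delta$. Take $\delta$-tubes in the unit ball of $E_3$ with $\delta$-separated directions, and in each tube a measurable subset of relative volume at least $\lambda$. Then the volume of the union of these subsets is at least $\delta^\varepsilon\lambda^K$ times the sum of the volumes of the tubes.

(B) [8, Lemma 1.6]. If $B\subset E_n$ is Borel and $\dim B>s$, there is a compact set $Z$ of upper Minkowski dimension $n-s$ such that $B+Z$ has an interior point.

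The next lemma adapts the argument of [8] on extending segments to lines.

**LEMMA 5.** *Let $n\le3$, let $v$ be a Borel field on $E_n$, and let $A$ be a Borel set with $\dim A<n$. Let $B$ be the set of $x$ for which $\{\rho>0:\ x+\rho v(x)\in A\}$ has positive measure. Then $B$ is Borel and $\dim B<n$.*

**Proof.** The set $B$ is Borel by Fubini's theorem. Passing to $A\times E_{3-n}$ and the field $(v,0)$, we may assume that $n=3$. Suppose that $\dim B=3$. Since $B\cap\{v=0\}\subset A$, we may assume that $B_1=B\cap\{v_1\ne0\}$ has dimension 3.

Apply (B) to $B_1$ with $\dim A<s<3$. Then $\dim(A+Z)<3$, and $B_1+Z$ contains a relatively open piece of a plane $x_1=c$. Through each point $(c,p)$ of this piece passes a line, transversal to the plane, which meets $A+Z$ in positive length. The map
$$(x_1,x')\mapsto\Big(\frac1{x_1-c},\ \frac{x'}{x_1-c}\Big)$$
is a diffeomorphism off the plane, and takes that line to a line of direction $(1,p)$. We obtain a set $A'$ with $\dim A'<3$ which meets in positive length a line of each direction from an open set.

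Fix $s'$ with $\dim A'<s'<3$. By countable subadditivity there are a ball $U$ of radius $\frac14$, a number $\eta>0$, and a set of directions of outer measure greater than $\eta$ whose lines meet $A'\cap U$ in length greater than $\eta$. Take $j_0$ with $\sum_{j\ge j_0}j^{-2}<\eta$. Cover $A'\cap U$ by balls of radii $2^{-j}$, $j\ge j_0$, using at most $2^{js'}$ balls of radius $2^{-j}$.

By the pigeonhole principle, applied twice, there is $j\ge j_0$ such that the balls of radius $\delta=2^{-j}$ cover length at least $j^{-2}$ inside $U$ on lines whose directions have outer measure at least $j^{-2}$. Select at least $C^{-1}j^{-2}\delta^{-2}$ of these lines with $\delta$-separated directions. The doubled balls occupy a fraction at least $C^{-1}j^{-2}$ of each corresponding tube. By (A),
$$\delta^{3-s'}\ge C^{-1}\delta^\varepsilon j^{-2K-2}.$$
This is false when $\varepsilon<3-s'$ and $j_0$ is large. ∎

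**Proof of Theorem 4.** Fix $k$ and put $A_k=\Sigma$. For $s=k-1,\dots,0$, let $A_s$ be the set obtained from $A_{s+1}$ by Lemma 5 with $v=g$. By Property 2 and the lemma, all these sets have dimension less than $n$. Since $\rho_s$ has a density and is independent of $x^s$,
$$\mathbf P(x^{s+1}\in A_{s+1})\le\mathbf P(x^s\in A_s).$$
Finally $\mathbf P(x^0\in A_0)=0$, because $A_0$ is null. ∎

**Remark 1.** The algorithm of [1] returns to $x^0$ whenever it leaves the set $\{f\ge f(x^0)-\delta\}$. Each of its iterates is an iterate of (2) for one of the countably many shifted sequences $\rho_m,\rho_{m+1},\dots$. So Theorems 1 and 4 hold for it as well. The trajectories used in Theorems 2 and 3 are uniformly bounded, so they contain no return when $\delta$ is large. The functions there can be changed to $-|x|^2$ outside a large ball, which gives the compact level sets and compact stationary set required in [1].

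**Remark 2.** The restriction $n\le3$ entered Theorem 4 only through (A), whose analogue in $E_n$ follows from the Kakeya maximal conjecture. A version of Theorem 2 with steps having densities would therefore disprove that conjecture. The four-dimensional Kakeya theorem announced in [17] is stated for sets containing whole segments, whereas Lemma 5 deals with intersections of positive length, so we make no claim for $n\ge4$. We also leave open the least dimension in Theorem 2, and the threshold for general weakly concave functions with remainder $C|x-y|^{1+\alpha}$ that are not finite minima.

## LITERATURE CITED

1. E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," Kibernetika, No. 1, 122–125 (1973).
2. P. Cannarsa and C. Sinestrari, Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control, Birkhäuser (2004).
3. P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," arXiv:2005.08513.
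4. J. Bolte, T. Le, and E. Pauwels, "Subgradient sampling for nonsmooth nonconvex minimization," arXiv:2202.13744.
5. C. Traoré, "Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification," arXiv:2607.13973.
6. A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.
7. H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655.
8. T. Keleti and A. Máthé, "Equivalences between different forms of the Kakeya conjecture and duality of Hausdorff and packing dimensions for additive complements," arXiv:2203.15731.
9. R. Kaufman and P. Mattila, "Hausdorff dimension and exceptional sets of linear transformations," Ann. Acad. Sci. Fenn. Ser. A I Math., 1 (1975).
10. K. Falconer, Fractal Geometry, 2nd ed., Wiley (2003).
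11. G. Alberti, "A Lusin type theorem for gradients," J. Funct. Anal., 100 (1991).
12. Z. M. Balogh, "Size of characteristic sets and functions with prescribed gradient," J. Reine Angew. Math., 564 (2003).
13. B. R. Hunt and V. Yu. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," Nonlinearity, 12 (1999).
14. E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press (1970).
15. L. Ambrosio, B. Kirchheim, and A. Pratelli, "Existence of optimal transport maps for crystalline norms," Duke Math. J., 125 (2004).
16. D. G. Larman, "A compact set of disjoint line segments in E³ whose end set has positive measure," Mathematika, 18 (1971).
17. OpenAI, "Every four-dimensional Kakeya set has full Hausdorff dimension," preprint, github.com/openai/math (2026).
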